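# A Multi-class Support Vector Machine with an Approximation Bound Based on Margin Inversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-class support vector machine (SVM) can be trained by minimizing the sum, over all class pairs, of the inverse-squared geometric margins. For this nonconvex problem, Kusunoki and Tatsumi obtained the approximation ratio $\theta(\rho)=(1+\rho)^2/(4\rho)$, provided that the functional margins of an optimal classifier lie within a given factor $\rho$ of each other. In this paper, we show that only inversions matter, namely cases where a class pair has a smaller geometric margin but a larger functional margin than another pair. For every fixed $\varepsilon>0$, we give a polynomial-time method with ratio $(1+\varepsilon)\theta(\kappa)$, where $\kappa\le\rho$ is the size of the largest inversion of an optimal classifier. The method needs neither $\rho$ nor $\kappa$, and covers hard and soft margins. If an optimal classifier has no inversion, it is an approximation scheme for any number of classes. The ratio follows from a finer bound, the pooled value, for which we prove matching NP-hardness when the number of classes and the dimension are unbounded. In particular, unless P = NP, no polynomial-time method is within a smaller factor than $\theta(\kappa)$ of all solutions whose inversions are at most $\kappa$.

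## 1 Introduction

The binary support vector machine (SVM) [2] chooses the separating hyperplane farthest from the training examples. With three or more classes, each class pair has its own hyperplane and two kinds of margin. The functional margin is the smallest gap between the two discriminant functions on the examples of the pair. The geometric margin is the distance from those examples to the hyperplane. The all-together SVM (AT-SVM) [15] treats all functional margins as equal, and for this reason it need not maximize the geometric ones. Tatsumi and Tanino [14] studied this discrepancy through a multi-objective model.

Kusunoki and Tatsumi [9] proposed to minimize the sum of inverse-squared geometric margins. Their method, AT-SVM-SR, solves a second-order cone program with a hyperparameter $\rho$. It has the ratio $\theta(\rho)=(1+\rho)^2/(4\rho)$ if the functional margins of some optimal classifier differ by a factor of at most $\rho$. We know of no later improvement of this ratio. The models of Nakayama et al. [11] and Nie et al. [13] use reciprocal norms of weight differences as margins, and so optimize other objectives. The problem is also a sum-of-ratios program. Such programs are NP-hard in general [4], and the approximation schemes in [3,10] require a fixed number of ratios, which here means a fixed number of classes.

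The ratio $\theta(\rho)$ is large whenever the functional margins have different scales. This happens in very simple data. Let each class $p$ consist of one point $x^p$. The nearest-neighbor classifier is optimal, and the pair $pq$ has geometric margin $\|x^p-x^q\|/2$ and functional margin $\|x^p-x^q\|^2$. The functional margins can be arbitrarily far apart. However, the two kinds of margin put the pairs in the same order.

In this paper, we show that the loss of approximation depends only on the disagreement between the two orders. Let $\kappa\ge1$ be the largest factor by which the functional margin of a pair exceeds that of a pair with a larger geometric margin. Our results are as follows.

- For every fixed $\varepsilon>0$, one polynomial-time method is within the factor $(1+\varepsilon)\theta(\kappa)$ of every feasible solution, where $\kappa$ is that of the solution compared. The factor $\theta(\kappa)$ can also be replaced by a weighted average of the inversions. Both bounds come from a quantity which we call the pooled value (Theorem 2).
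- There are three-class hard-margin data on which AT-SVM-SR is worse than our method by an arbitrarily large factor, however $\rho$ is chosen (Proposition 1).
- For every fixed list of rational margins, the ratio of its pooled value to its objective value is, up to $\varepsilon$, an NP-hardness gap on instances of unbounded size (Theorem 3). Hence the function $\theta$ cannot be lowered in the first result unless P = NP. In the worst case $\kappa=\rho$ we do not improve on [9], and for the problem with functional margins restricted to a factor $\rho$ this is unavoidable.

Several tools are borrowed. The pooled value has the form of the value of a Bayesian persuasion problem [6], and its dual in Sect. 3.2 is a finite case of the duality of Kolotilin [7] and Kolotilin, Corrao and Wolitzky [8]. Making the scale of a hinge bound a decision variable is a device used by Nemirovski and Shapiro [12]. The hardness proof starts from a theorem of Guruswami and Lee [5].

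Section 2 recalls the model and the known ratio. Section 3 develops the method and its guarantee. Section 4 gives the comparison with AT-SVM-SR and the hardness result, and Sect. 5 concludes the paper.

## 2 Multi-class SVMs

### 2.1 Multi-class Classification

Let $C=\{1,\dots,c\}$, $c\ge2$, be the set of classes and $x^1,\dots,x^m\in\mathbf Q^n$ the training examples. The nonempty set $M^p$ contains the indices of the examples of class $p$. A linear classifier assigns $x$ to a class maximizing $f_p(x)=(w^p)^\top x+b_p$. We write $E$ for the set of unordered class pairs and $N=|E|$. The *functional margin* of the pair $pq$ is $\min_{i\in M^p\cup M^q}|f_p(x^i)-f_q(x^i)|$. Dividing it by $\|w^p-w^q\|$ gives the *geometric margin*.

### 2.2 Geometric Margin Maximization

A *solution* is a triple $z=(w,b,t)$, with $t=(t_e)_{e\in E}$, such that
$$
f_p(x^i)-f_q(x^i)\ge t_{pq}>0,\qquad p\ne q,\ i\in M^p. \tag{1}
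$$
Let $Z_\infty$ be the set of solutions. For rational $\rho\ge1$, let $Z_\rho$ consist of the solutions with $t_e\le\rho t_{e'}$ for all $e,e'\in E$. These sets are closed under positive scaling. We assume that the data are separable, so that the sets are nonempty. Soft margins are treated in Sect. 3.5. We define
$$
u_{pq}=\|w^p-w^q\|,\qquad \lambda_e=\frac{u_e}{t_e},\qquad F(z)=\sum_{e\in E}\lambda_e^2,\qquad \mathrm{OPT}(\rho)=\inf_{z\in Z_\rho}F(z).
$$
For a given classifier, the best $t_e$ in $Z_\infty$ is the functional margin, and then $1/\lambda_e$ is the geometric margin. Up to a factor $1/2$ and the substitution $s_e=t_e^2$, the values $\mathrm{OPT}(\infty)$ and $\mathrm{OPT}(\rho)$ are those of problems (P1) and (P2) in [9].

### 2.3 AT-SVM-SR

The first phase of AT-SVM-SR solves the convex problem
$$
\begin{aligned}
\text{minimize}\quad&\sum_{e\in E}u_e^2/s_e\\
\text{subject to}\quad&f_p(x^i)-f_q(x^i)\ge\frac{s_{pq}+\rho}{1+\rho},\quad p\ne q,\ i\in M^p,\\
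&1\le s_e\le\rho^2,\quad e\in E.
\end{aligned}\tag{2}
$$
The second phase fixes $t$ at the functional margins of the resulting classifier and minimizes $F$ over $(w,b)$ subject to (1). For $\rho=1$, problem (2) is AT-SVM.

**Theorem 1 (Kusunoki and Tatsumi [9]).** *The optimal value of (2) lies between $\mathrm{OPT}(\rho)/\theta(\rho)$ and $\mathrm{OPT}(\rho)$. If a minimizer of $F$ on $Z_\infty$ belongs to $Z_\rho$, the same holds with $\mathrm{OPT}(\infty)$ in place of $\mathrm{OPT}(\rho)$.*

Their proof also gives a solution with $F\le\theta(\rho)\mathrm{OPT}(\rho)$.

## 3 Multi-class SVM Based on Pooled Margins

### 3.1 Inversions and the Pooled Value

A *profile* is a finite list of entries $(u_e,t_e)$ with $u_e\ge0$ and $t_e>0$. Every solution has a profile, and $\lambda_e$, $F$ and the quantities below are defined for any profile. We measure inversions by
$$
\kappa_e=\max\{t_e/t_{e'}\mid e'=e\ \text{or}\ \lambda_{e'}<\lambda_e\},\qquad \kappa=\max_e\kappa_e .
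$$
For $z\in Z_\rho$ we have $1\le\kappa(z)\le\rho$. The equality $\kappa(z)=1$ puts no restriction on $\max_e t_e/\min_e t_e$.

A *pool* is a nonzero vector $\pi\ge0$ of weights on the entries. With $|\pi|=\sum_e\pi_e$, its value is
$$
\varphi(\pi)=|\pi|\left(\frac{\pi^\top u}{\pi^\top t}\right)^2 .
$$
This is the cost of the pool after its numerators and denominators are replaced by their averages. A *pooling* is a finite family of pools whose sum is the all-ones vector $\mathbf 1$. The *pooled value* is
$$
\Phi=\sup\Big\{\sum_l\varphi(\pi^l)\ \Big|\ (\pi^l)\text{ is a pooling}\Big\}.
$$
The unit vectors form a pooling, and $\pi^\top u/\pi^\top t\le\max_e\lambda_e$ for every pool. Therefore
$$
F\le\Phi\le N\max_e\lambda_e^2, \tag{3}
$$
where $N$ is the number of entries.

We now bound $\Phi$ by inversions. Put $\check t_e=t_e/\kappa_e$. It is the minimum of $t_{e'}$ over $e'=e$ and all $e'$ with $\lambda_{e'}<\lambda_e$. Thus $\lambda_{e'}<\lambda_e$ implies $\check t_e\le\check t_{e'}$. For any pool $\pi$, it follows that
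$$
\sum_{e,e'}\pi_e\kappa_e\,\pi_{e'}\kappa_{e'}(\lambda_e-\lambda_{e'})(\check t_e-\check t_{e'})\le0 .
$$
Let $\langle\cdot\rangle$ denote the average over $e$ with weights $\pi_e/|\pi|$. Expanding the last sum gives Chebyshev's inequality
$$
\frac{\pi^\top u}{\pi^\top t}=\frac{\langle\lambda_e\kappa_e\check t_e\rangle}{\langle\kappa_e\check t_e\rangle}\le\frac{\langle\lambda_e\kappa_e\rangle}{\langle\kappa_e\rangle}.
$$
By the Cauchy–Schwarz inequality, the square of the right-hand side is at most each of
$$
\frac{\langle\kappa_e\lambda_e^2\rangle}{\langle\kappa_e\rangle}\qquad\text{and}\qquad \langle\lambda_e^2\rangle\frac{\langle\kappa_e^2\rangle}{\langle\kappa_e\rangle^2}.
$$
In the first expression, $\langle\kappa_e\rangle\ge1$. For the second, $(\kappa_e-1)(\kappa-\kappa_e)\ge0$ gives the Kantorovich-type bound
$$
\langle\kappa_e^2\rangle\le(1+\kappa)\langle\kappa_e\rangle-\kappa\le\theta(\kappa)\langle\kappa_e\rangle^2 .
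$$
Multiplying by $|\pi|$ and summing over a pooling proves the following lemma.

**Lemma 1.** *Every profile satisfies $\Phi\le\min\{\theta(\kappa)F,\ \sum_e\kappa_e\lambda_e^2\}$.*

Our aim is a solution $\hat z$ with $F(\hat z)\le(1+\varepsilon)\Phi(z)$ for all $z\in Z_\rho$, where $\rho$ may be infinite. In Sects. 3.2 and 3.3, we use only that each $u_e$ is a positive and positively homogeneous function on $Z_\rho$.

### 3.2 Monotone Multipliers

Fix $0<\delta\le1/4$, $a_0>0$ and an integer $K\ge0$, and put $a_j=a_0(1+\delta)^j$. For a fixed solution $z$, consider the linear program
$$
\begin{aligned}
\text{maximize}\quad&\sum_e\sigma_e\lambda_e^2+\sum_{j=0}^Ka_j^2|\pi^j|\\
\text{subject to}\quad&\sigma+\sum_{j=0}^K\pi^j=\mathbf 1,\qquad \sigma,\pi^0,\dots,\pi^K\ge0,\\
&(\pi^j)^\top(u-a_jt)\ge0,\quad 0\le j\le K.
\end{aligned}
$$
It is feasible. Its value is at most $\Phi(z)$, because $a_j^2|\pi^j|\le\varphi(\pi^j)$ for $\pi^j\ne0$, and a nonzero term $\sigma_e\lambda_e^2$ is the value of a pool supported on $e$. By duality, there are numbers $\psi_e\ge\lambda_e^2$ and $\gamma_j\ge0$ with $\sum_e\psi_e\le\Phi(z)$ and
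$$
a_j^2+\gamma_j(u_e-a_jt_e)\le\psi_e,\qquad e\in E,\ 0\le j\le K. \tag{4}
$$

We modify these numbers in three steps. First, we lower $\gamma_j$ to the maximum of $0$ and the numbers
$$
\frac{a_j^2-\psi_e}{t_e(a_j-\lambda_e)}=\frac{a_j+\lambda_e}{t_e}-\frac{\psi_e-\lambda_e^2}{t_e(a_j-\lambda_e)},\qquad \lambda_e<a_j .
$$
Inequality (4) remains true for $\lambda_e<a_j$ by this choice, and for $\lambda_e\ge a_j$ because $\gamma_j$ has not increased. Each displayed number increases with $a_j$, and the set of eligible $e$ grows with $j$. Hence $\gamma_0\le\dots\le\gamma_K$.

Second, we add a small $\eta>0$ to every $\gamma_j$, and add $\eta u_e$ to $\psi_e$. This preserves (4), and $\sum_e\psi_e\le(1+\delta)\Phi(z)$ if $\eta$ is small enough.

Third, we round each $\gamma_j$ up to an integer power of $1+\delta$, and multiply each $\psi_e$ by $1+\delta$. This preserves (4) as well, since for $1\le r\le1+\delta$,
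$$
a_j^2+r\gamma_j(u_e-a_jt_e)\le r\psi_e-(r-1)a_j^2\le(1+\delta)\psi_e .
$$
We have thus shown the following.

**Lemma 2.** *For every solution $z$, there are integer powers $\gamma_0\le\dots\le\gamma_K$ of $1+\delta$ and numbers $\psi_e\ge0$ which satisfy (4) and $\sum_e\psi_e\le(1+\delta)^2\Phi(z)$.*

### 3.3 Approximate Solutions

The multipliers depend on the unknown functional margins, and their range is too wide to enumerate. We therefore cut the sequence $(\gamma_j)$ at its large jumps, enumerate the ratios inside each piece, and leave the scale of each piece as a variable.

Suppose that we know a number $A>0$ such that
$$
\max_e\lambda_e(z^0)\le A\ \text{ for some }z^0\in Z_\rho,\qquad \max_e\lambda_e(z)>A/2\ \text{ for all }z\in Z_\rho. \tag{5}
$$
Set $a_0=\delta A/N$, and let $K$ be the least integer with $a_K\ge NA$. Then $K=O(\delta^{-1}\log(N/\delta))$. Put $L=1+(1+\delta)/\delta^2$. A *pattern* consists of the following data.

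1. A partition of $\{0,\dots,K\}$ into intervals $B$, called blocks.
2. Numbers $g_0,\dots,g_K$, where $g_j=1$ at the first index of each block. For $j,j+1$ in the same block, $g_{j+1}/g_j$ is an integer power of $1+\delta$ in $[1,L)$.
3. A target $T\in\{a_0^2,\dots,a_K^2\}$.
4. Budgets $\beta_B\ge0$, which are integer multiples of $\delta T/(K+1)$ and satisfy $\sum_B\beta_B\le(1+\delta)^4T$.

For a block $B$ with first index $j$, let $\ell_B=a_{j-1}^2$ if $j>0$, and $\ell_B=0$ if $j=0$. Each pattern defines a system in the variables $z,\tau_B,v_{eB}$:
$$
\begin{aligned}
&z\in Z_\rho,\quad t_e\ge1,\quad u_e\le a_Kt_e,\quad \tau_B\ge1,\quad v_{eB}\ge0,\\
&(a_j^2-\ell_B)\tau_B+g_j(u_e-a_{j+1}t_e)\le v_{eB},\qquad j\in B,\\
&\sum_{e\in E}v_{eB}\le\beta_B\tau_B,
\end{aligned}\tag{S}
$$
where $e$ ranges over $E$ and $B$ over the blocks.

**Value of a feasible point.** Take a feasible point of (S) with solution part $\hat z$, and a pair $e$ with $\lambda_e\ge a_1$ at $\hat z$. Choose $j\le K-1$ with $a_{j+1}\le\lambda_e<a_{j+2}$. Then $u_e-a_{i+1}t_e\ge0$ for all $i\le j$. Hence $v_{eB}/\tau_B\ge a_i^2-\ell_B$ whenever $i\in B$ and $i\le j$.

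Apply this with $i=j$ to the block containing $j$, and with the last index of the block to each earlier block. The sum telescopes and gives
$$
\sum_Bv_{eB}/\tau_B\ge a_j^2\ge\lambda_e^2/(1+\delta)^4 .
$$
Every remaining pair costs less than $a_1^2$. Therefore
$$
F(\hat z)\le Na_1^2+(1+\delta)^4\sum_B\beta_B\le Na_1^2+(1+\delta)^8T. \tag{6}
$$

**Existence of a feasible point.** Let $z\in Z_\rho$ satisfy $\Phi(z)\le NA^2$. By (3) and (5),
$$
a_0^2\le A^2/4\le\Phi(z)\le a_K^2 .
$$
Thus $\lambda_e\le a_K$ for all $e$, and there is a target with $\Phi(z)\le T\le(1+\delta)^2\Phi(z)$.

Take $\gamma_j$ and $\psi_e$ from Lemma 2. Form blocks by cutting between $j$ and $j+1$ exactly when $\gamma_{j+1}/\gamma_j\ge L$. Let $1/\tau_B$ be the first multiplier of $B$, and let $g_j=\gamma_j\tau_B$ for $j\in B$. Define
$$
r_{eB}=\max\Big\{0,\ \max_{j\in B}\big[a_j^2-\ell_B+\gamma_j(u_e-a_{j+1}t_e)\big]\Big\}.
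$$
We claim that
$$
\sum_Br_{eB}\le(1+\delta)\psi_e,\qquad e\in E. \tag{7}
$$
This is clear if all terms vanish. Otherwise, let $B^*$ be the last block with $r_{eB^*}>0$, and let $j\in B^*$ attain the maximum. From (4) and $a_{j+1}=a_j+\delta a_j$, we get
$$
0<r_{eB^*}+\ell_{B^*}\le\psi_e-\delta\gamma_ja_jt_e. \tag{8}
$$
In particular, $\gamma_ja_jt_e\le\psi_e/\delta$. Using (4) again gives $\gamma_ju_e\le(1+1/\delta)\psi_e$.

Let $B$ be the $k$-th block before $B^*$, with last index $i$. Its multipliers are at most $L^{-k}\gamma_j$, so
$$
r_{eB}\le a_i^2-\ell_B+L^{-k}(1+1/\delta)\psi_e .
$$
The sum over all blocks before $B^*$ is therefore at most
$$
\ell_{B^*}+\frac{(1+1/\delta)\psi_e}{L-1}=\ell_{B^*}+\delta\psi_e .
$$
Together with (8), this proves (7).

By (7) and Lemma 2, $\sum_{e,B}r_{eB}\le(1+\delta)^3T$. Let $\beta_B$ be $\sum_er_{eB}$ rounded up to a multiple of $\delta T/(K+1)$. The rounding adds at most $\delta T$ in total, so we obtain a pattern. Put $v_{eB}=\tau_Br_{eB}$. After multiplication by a large constant, $(z,\tau,v)$ satisfies (S).

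For this pattern, (6) and $Na_1^2\le4\delta^2(1+\delta)^2\Phi(z)$ show that every feasible point satisfies
$$
F(\hat z)\le\big(\delta(1+\delta)^2+(1+\delta)^{10}\big)\Phi(z)\le(1+\delta)^{11}\Phi(z).
$$
If instead $\Phi(z)>NA^2$, we use the pattern of $z^0$, for which $\Phi(z^0)\le NA^2$ by (3). This establishes the next lemma.

**Lemma 3.** *Assume (5). For every $z\in Z_\rho$, there is a pattern such that (S) is feasible and all its feasible points satisfy $F(\hat z)\le(1+\delta)^{11}\Phi(z)$.*

### 3.4 The Proposed Method

Given $\varepsilon\in(0,1]$, put $\delta=1/\lceil26/\varepsilon\rceil$. To solve all subproblems exactly, we replace the Euclidean norm by a polyhedral one. An elementary form of the tower construction of Ben-Tal and Nemirovski [1] suffices.

For a positive integer $k$ and $\alpha,\alpha'\ge0$, define
$$
\nu(\alpha,\alpha')=\max_{s\in\{0,1/k,\dots,1\}}\frac{(1-s^2)\alpha+2s\alpha'}{1+s^2}.
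$$
The coefficient vectors are rational unit vectors which divide the first quadrant into angles of at most $2/k$. Hence $\nu$ is monotone, and it lies between $\cos(1/k)\|(\alpha,\alpha')\|$ and $\|(\alpha,\alpha')\|$.

Apply $\nu$ to the absolute values of the coordinates of $w^p-w^q$, along a balanced binary tree of depth $d\ge1$, with $k=\lceil\sqrt{d/\delta}\,\rceil$. Since $\cos^d(1/k)\ge1-\delta/2$, the result $\tilde u_{pq}$ satisfies
$$
u_{pq}/(1+\delta)\le\tilde u_{pq}\le u_{pq}. \tag{9}
$$
It is positively homogeneous. With one variable per tree node, its epigraph is the projection of a rational polyhedron of polynomial size. With $\tilde u$ in place of $u$, system (S) is thus a linear feasibility problem.

The method has two phases, both of which use $\tilde u$.

1. Find a solution with $t=\mathbf 1$ by linear programming, and put $A=\max_e\tilde u_e$. Halve $A$ as long as the system $z\in Z_\rho$, $t\ge\mathbf 1$, $\tilde u\le(A/2)t$ is feasible. At the end, (5) holds for $\tilde u$.
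2. Solve (S) for every pattern. Among the solutions found, return one with the least $F$.

Adding (1) for one example of each class of a pair gives $t_e\le u_e\max_i\|x^i\|$. Hence the first phase has polynomially many steps.

In the second phase, there are $O(\delta^{-1}\log(1/\delta))$ choices for each step from $j$ to $j+1$, including a cut. There are $K+1$ targets. The budgets are given by at most $K+1$ nonnegative integers with sum at most $3(K+1)/\delta$, which allows $(O(1/\delta))^{K+1}$ choices. The number of patterns is thus
$$
\delta^{-O(K)}=(N/\delta)^{O(\delta^{-1}\log(1/\delta))}.
$$
All coefficients have bit length polynomial in the input length and $1/\delta$.

Finally, by (9), passing from $u$ to $\tilde u$ does not increase $\Phi$, and passing back multiplies $F$ by at most $(1+\delta)^2$. Lemma 3 then gives the factor $(1+\delta)^{13}\le\exp(\varepsilon/2)\le1+\varepsilon$. With Lemma 1, we arrive at the main result.

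**Theorem 2.** *Let the training data be rational and separable, let $\varepsilon\in(0,1]$, and let $\rho\ge1$ be rational or $\infty$. The proposed method returns $\hat z\in Z_\rho$ such that, for every $z\in Z_\rho$,*
$$
F(\hat z)\le(1+\varepsilon)\Phi(z)\le(1+\varepsilon)\min\Big\{\theta(\kappa(z))F(z),\ \sum_{e\in E}\kappa_e(z)\lambda_e(z)^2\Big\}.
$$
*Its running time is $(c/\varepsilon)^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial in the input length.*

For the original problem we take $\rho=\infty$, so that no bound on the functional margins is supplied or assumed.

**Corollary 1.** *Let $z^*$ minimize $F$ on $Z_\infty$. The approximation ratio of the method with $\rho=\infty$ is at most*
$$
(1+\varepsilon)\min\left\{\theta(\kappa(z^*)),\ \frac{\sum_e\kappa_e(z^*)\lambda_e(z^*)^2}{\sum_e\lambda_e(z^*)^2}\right\}.
$$
*In particular, the method is a polynomial-time approximation scheme on instances having an optimal solution with $\kappa=1$, for any number of classes.*

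Under the assumption of Theorem 1, we have $\theta(\kappa(z^*))\le\theta(\rho)$. The second term of the minimum shows that an inversion is charged only in proportion to the share of the objective carried by its pair. One may also add the output of AT-SVM-SR to the candidates, and then the result is never worse than that output.

### 3.5 Soft Margins

The soft-margin model of [9] adds a variable $\xi_{qi}$ to the left-hand side of (1). For a rational $\mu>0$, it uses
$$
u_{pq}^2=\|w^p-w^q\|^2+\mu^2\sum_{i\in M^p}\xi_{qi}^2+\mu^2\sum_{i\in M^q}\xi_{pi}^2 .
$$
The constraints remain linear and homogeneous, and they are always feasible. Each $u_{pq}$ is still the Euclidean norm of a linear function of the variables. The bound used for the first phase becomes $t_e\le u_e(\max_i\|x^i\|+1/\mu)$. No other property of the model was used. Hence Theorem 2 and Corollary 1 hold for soft margins, without the assumption of separability.

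## 4 Worst-Case Instances

### 4.1 Construction of Training Sets

A *link* is a triple $(p,q,y)$ of two distinct classes and a vector $y\in\mathbf Q^{n_0}$. It stands for the inequality
$$
t_{pq}\le(w^p-w^q)^\top y. \tag{10}
$$
Suppose that $r$ links are given, and that every class occurs in one of them. For rational $H,\eta>0$, put $\Omega=3Hr/\eta$. We append one coordinate for each link $l$, with unit vector $\mathbf o_l$, and regard $\mathbf R^{n_0}$ as a subspace of $\mathbf R^{n_0+r}$. For $l=(p,q,y)$, we give class $p$ the example $\Omega\mathbf o_l+y$ and class $q$ the example $\Omega\mathbf o_l-y$. Adding the constraints (1) of these two examples for the pair $pq$ yields (10).

Conversely, let $\bar w^p\in\mathbf R^{n_0}$ and $t_e\in(0,H]$ satisfy all inequalities (10). Suppose that $|(\bar w^p)^\top y|\le H$ for all classes $p$ and all link vectors $y$. Put $b_p=0$ and
$$
w^p=\bar w^p+\frac{3H}{\Omega}\sum_{l\text{ involving }p}\mathbf o_l .
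$$
At the two examples of a link $(p,q,y)$, constraint (1) for the pair $pq$ is exactly (10). Against any third class, the gap is at least $3H-2H=H$, so (1) holds again. The new coordinates increase each distance by at most $3Hr/\Omega=\eta$. We record these facts.

**Lemma 4.** *Every solution for this training set satisfies all inequalities (10). Conversely, every $(\bar w,t)$ satisfying (10) and the above bounds by $H$ extends to a solution with the same $t$ and with $0\le u_{pq}-\|\bar w^p-\bar w^q\|\le\eta$.*

### 4.2 Comparison with AT-SVM-SR

We show that Theorem 2 cannot be obtained by a better analysis of AT-SVM-SR. Let $R\ge4$ be an integer and $S=100R^3$. Take three classes and the following links in $\mathbf R^4$:
$$
(1,3,\mathbf e_1),\qquad(1,3,\mathbf e_2-S\mathbf e_3),\qquad(2,3,S\mathbf e_3),\qquad(1,2,\mathbf e_3/4+\mathbf e_4/R).
$$
Write $W=w^1-w^3$ and $U=w^1-w^2$. With $w^3=0$, both rows of the following table satisfy (10).

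| | $W$ | $U$ | $(t_{12},t_{13},t_{23})$ |
|---|---|---|---|
| (a) | $(S,3S,2,0)$ | $\mathbf e_3$ | $(1/4,S,S)$ |
| (b) | $(1,2,1/S,0)$ | $R\mathbf e_4$ | $(1,1,1)$ |

Apply Lemma 4 with $\eta=1/100$ and with $H$ large enough for both rows. Row (a) gives a solution with $4\le\lambda_{12}\le4.04$ and $\lambda_{13},\lambda_{23}\le3.2$. It has $\kappa=1$ and $F\le40$. Row (b) gives a solution with $\sum_eu_e^2\le3R^2$. Doubling its classifier and taking $s_e=\rho$ shows that the value of (2) is at most $12R^2/\rho$.

Consider an optimal point of (2), and let $\bar t_e\ge(s_e+\rho)/(1+\rho)$ be its functional margins. Then
$$
\bar t_e\ge1,\qquad s_e\le2\rho\bar t_e,\qquad \bar t_e^{\,2}\ge s_e/\rho .
$$
The first link gives $\bar t_{13}\le u_{13}$. Hence $u_{13}/(2\rho)\le u_{13}^2/s_{13}\le12R^2/\rho$, and so $\bar t_{13}\le u_{13}\le24R^2$. Moreover, $\sum_eu_e^2/\bar t_e^{\,2}\le12R^2$. The second phase does not increase this sum, so its classifier has $u_{13}\le\sqrt{12}\,R\,\bar t_{13}\le S$.

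Thus the classifier of either phase has $u_{13}\le S$, and its functional margins $t_e$ are at least $1$. The second and third links imply $U_3<W_3<W_2/S\le1$. The fourth link then gives $t_{12}\le1/4+u_{12}/R$, so that $\lambda_{12}\ge3R/4$. This proves the following.

**Proposition 1.** *For every integer $R\ge4$, there is a separable training set with three classes and eight examples which has the following properties. The proposed method with $\rho=\infty$ attains $F\le40(1+\varepsilon)$. For every $\rho\ge1$, both phases of hard-margin AT-SVM-SR give classifiers whose sum of inverse-squared geometric margins exceeds $R^2/2$.*

### 4.3 Hardness of Approximation

We use the following result of Guruswami and Lee [5]. For all integers $Q,k\ge2$ and every $\varepsilon'>0$, it is NP-hard to distinguish two cases for a $Qk$-uniform hypergraph on a vertex set $V$.

- *Yes:* there is a $k$-coloring of $V$ in which every hyperedge contains every color at least $Q-1$ times.
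- *No:* every independent set, that is, every set containing no hyperedge, has fewer than $\varepsilon'|V|$ vertices.

This is the unweighted form; vertex weights are removed by the usual duplication of vertices. We may assume that $|V|$ exceeds any fixed constant.

Fix a profile $P$ with positive rational entries and a rational $\varepsilon\in(0,1)$. Let $t_{\min}$ and $t_{\max}$ be its extreme denominators, and let $\rho(P)=t_{\max}/t_{\min}$. All constants below depend only on $P$ and $\varepsilon$.

**Parameters.** By continuity, $P$ has a rational pooling of value at least $(1-\varepsilon/4)\Phi(P)$. Let $D$ be a common denominator of its weights, and let $J$ index $D$ copies of $P$. The pooling gives a partition of $J$ into groups $G$. For $i\in G$, put
$$
a_G=\Big(1-\frac\varepsilon4\Big)\frac{\sum_{i'\in G}u_{i'}}{\sum_{i'\in G}t_{i'}},\qquad d_i=u_i-a_Gt_i .
$$
Then $\sum_{i\in G}d_i>0$, and
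$$
\sum_G|G|a_G^2\ge(1-\varepsilon/4)^3D\,\Phi(P). \tag{11}
$$
Let $k\ge2$ be a common multiple of the group sizes. Choose $Q\ge2$ such that, for every $G$,
$$
(Q-1)\frac{k}{|G|}\sum_{i\in G}d_i-k\max_{i\in G}|d_i|\ge2. \tag{12}
$$
We start from a hypergraph with these $Q,k$ and with $\varepsilon'=\varepsilon/4$.

**The instance.** There are $n_1=|J||V|$ *vertex classes* $p=(i,v)\in J\times V$, a further $n_1^2$ *hub classes* $h$, and one class $0$. Each vertex class $p$ has two coordinates of its own, with unit vectors $\mathbf e_p$ and $\mathbf e'_p$. For $p=(i,v)$ with $i\in G$, put $a_p=a_G$. Let
$$
\Gamma=n_1^4,\qquad \Delta=Qk\,t_{\max},\qquad y_p=\mathbf e_p-a_p\Gamma\mathbf e'_p,\qquad \omega=n_1^2|V|D .
$$
For all vertex classes $p$, hubs $h$, indices $i\in J$ and hyperedges $X$, we take the links
$$
(p,h,\Gamma\mathbf e'_p),\qquad(p,0,\Delta y_p),\qquad\Big(0,h,\Delta\sum_{v\in X}y_{(i,v)}\Big). \tag{13}
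$$
We apply Lemma 4 with $\eta=n_1^{-2}$ and a constant $H$ specified below. The construction takes polynomial time.

**The No case.** Take any $z\in Z_\infty$, a hub $h$ and $i\in J$. Since $t>0$, the second and third kinds of link imply
$$
\sum_{v\in X}(w^{(i,v)}-w^h)^\top y_{(i,v)}>0
$$
for every hyperedge $X$. The vertices $v$ whose term is nonpositive therefore form an independent set. For every other $v$, the class $p=(i,v)$ satisfies
$$
u_{ph}\ge(w^p-w^h)^\top\mathbf e_p>a_p\Gamma(w^p-w^h)^\top\mathbf e'_p\ge a_pt_{ph},
$$
where the last step uses the first kind of link. Summing over $h,i,v$ and using (11), we obtain
$$
F(z)\ge(1-\varepsilon/4)^4\omega\Phi(P)\ge(1-\varepsilon)\omega\Phi(P).
$$

**The Yes case.** Let $\chi:V\to\mathbf Z_k$ be the coloring, and identify each group $G$ with $\mathbf Z_{|G|}$. For $p=(i,v)$ with $i\in G$, let $\iota(p)=i+\chi(v)\in G$. For each $v$, the map $i\mapsto\iota(i,v)$ permutes $J$. Hence each entry of $P$ is assigned to exactly $D|V|$ vertex classes. Define
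$$
\bar w^h=0,\qquad \bar w^p=u_{\iota(p)}\mathbf e_p+\frac{t_{\iota(p)}}{\Gamma}\mathbf e'_p,\qquad \bar w^0=-\sum_p\frac{d_{\iota(p)}-1/(Qk)}{a_p\Gamma}\,\mathbf e'_p .
$$
Put $t_{ph}=t_{\iota(p)}$ for vertex–hub pairs, and $t_e=t_{\max}$ for all other pairs.

We have $(\bar w^p)^\top y_p=d_{\iota(p)}$ and $(\bar w^0)^\top y_p=d_{\iota(p)}-1/(Qk)$. The first two kinds of link in (13) thus hold with equality. A hyperedge $X$ consists of $Q-1$ vertices of each color and $k$ further vertices, so (12) gives $\sum_{v\in X}d_{\iota(i,v)}\ge2$. For the third kind of link, the right-hand side of (10) is therefore at least $\Delta\ge t_{\max}$.

All products of a vector $\bar w$ with a link vector are bounded in absolute value by a constant independent of the hypergraph and the coloring. We take $H\ge t_{\max}$ to be such a constant. Lemma 4 now yields a solution $z\in Z_{\rho(P)}$.

It remains to evaluate $z$. Put $\bar u_{ph}=u_{\iota(p)}$ for vertex–hub pairs, and $\bar u_e=0$ otherwise. The profile $(\bar u,t)$ consists of $\omega$ copies of $P$ and some entries $(0,t_{\max})$. Thus $F(\bar u,t)=\omega F(P)$.

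To bound its pooled value, write
$$
\varphi(\pi)=\frac{(\pi^\top\bar u)^2}{(\pi^\top t)\,(\pi^\top t/|\pi|)} .
$$
Deleting the entries $(0,t_{\max})$ from a pool keeps the numerator and increases neither factor of the denominator. A pool containing only such entries has value zero. A pooling of the remaining $\omega$ copies becomes a pooling of $P$ when we identify the copies and divide the weights by $\omega$. Therefore $\Phi(\bar u,t)\le\omega\Phi(P)$.

The differences $u_e-\bar u_e$ are nonnegative. They are $O(1)$ for the $O(n_1^2)$ pairs without a hub, and $O(n_1^{-2})$ for the $O(n_1^4)$ pairs with a hub. Since $\omega=\Theta(n_1^3)$, we have $\|u-\bar u\|^2=O(n_1^2)=o(\omega)$.

For fixed $t$, the function $\sqrt\Phi$ is a supremum of Euclidean norms of linear functions of $u$, and so it is subadditive. The same is true of $\sqrt F$. Jensen's inequality gives
$$
F(u-\bar u,t)\le\Phi(u-\bar u,t)\le\|u-\bar u\|^2/t_{\min}^2=o(\omega).
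$$
Hence $F(z)\le(1+\varepsilon)\omega F(P)$ and $\Phi(z)\le(1+\varepsilon)\omega\Phi(P)$ when $|V|$ is large. The two cases together give the following theorem.

**Theorem 3.** *Fix a profile $P$ with positive rational entries, and $\varepsilon\in(0,1)$. Given a hard-margin instance, with any number of classes and any dimension, and a positive integer $\omega$, it is NP-hard to distinguish the following cases.*

1. *Some $z\in Z_{\rho(P)}$ has $F(z)\le(1+\varepsilon)\omega F(P)$ and $\Phi(z)\le(1+\varepsilon)\omega\Phi(P)$.*
2. *Every $z\in Z_\infty$ has $F(z)\ge(1-\varepsilon)\omega\Phi(P)$.*

In the first case, Theorem 2 finds a solution of value at most $(1+\varepsilon)^2\omega\Phi(P)$, while finding one of value below $(1-\varepsilon)\omega\Phi(P)$ is NP-hard whenever $(1+\varepsilon)F(P)<(1-\varepsilon)\Phi(P)$. In this sense the pooled value is the exact threshold for every profile.

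Now let $\rho>1$ be rational. Let a fraction $\rho/(1+\rho)$ of the entries of $P$ be $(u,t)=(1,1)$, and let the others be $(\rho^2,\rho)$. Then $\rho(P)=\rho$ and $F(P)=\rho|P|$, where $|P|$ is the number of entries. The single pool $\mathbf 1$ has value $|P|(1+\rho)^2/4$. Thus $\Phi(P)\ge\theta(\rho)F(P)$.

For $\alpha<\theta(\rho)$, choose $\varepsilon$ with $\alpha(1+\varepsilon)<(1-\varepsilon)\theta(\rho)$. A solution of value at most $\alpha\,\mathrm{OPT}(\rho)$ then distinguishes the two cases of Theorem 3. Inseparable instances are recognized beforehand by linear programming. We obtain the following.

**Corollary 2.** *Let $\rho>1$ be rational and $\alpha<\theta(\rho)$. Unless P = NP, no polynomial-time method finds $\hat z\in Z_\infty$ with $F(\hat z)\le\alpha\,\mathrm{OPT}(\rho)$ for all separable data. In particular, none is within the factor $\alpha$ of all solutions $z$ with $\kappa(z)\le\rho$.*

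The comparison in Corollary 2 is with all solutions in $Z_\rho$, as in Theorem 2 and the first assertion of Theorem 1. We do not claim hardness under the additional promise that an exact minimizer on $Z_\infty$ lies in $Z_\rho$.

## 5 Concluding Remarks

We have shown that, at the cost of a factor $1+\varepsilon$, the range $\rho$ of the functional margins in the ratio of Kusunoki and Tatsumi can be replaced by the largest inversion $\kappa$, and that no prior bound on either is needed. The underlying guarantee is the pooled value, and Theorem 3 shows that it is the limit of polynomial-time methods unless P = NP. Our results concern the training objective only. The exponent of the running time is large for small $\varepsilon$, and we have not tested the method numerically. It remains to find a faster way to search the patterns, and to measure the inversions which occur in benchmark data.
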